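# Counting distinct elements in an adaptive data stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the additive space bound $\tilde O(1/\epsilon^2+\log m)$ for counting distinct elements cannot be met on streams that react to the estimates, if the algorithm either draws all its randomness in advance or never changes its estimate on a repeated item. For $(\log m)^{-0.9}\le\epsilon\le1/100$ and streams of length between $m$ and $\mathrm{poly}(m)$, the optimal space is $\Theta(1/\epsilon\cdot\log m\log\log m)$ in the first case and $\Theta(1/\epsilon\cdot\log^2m)$ in the second. The matching algorithms are non-uniform.

## 1 Introduction

Let $a_1,a_2,\ldots$ be a stream of at most $n$ items from $[m]$, and let $F_0$ be the number of distinct items read so far. We consider algorithms that announce an estimate of $F_0$ after every item. The items are chosen by an *adversary*, who knows the algorithm and sees all earlier estimates, but sees neither the memory nor the coins. An algorithm *$\epsilon$-tracks* $F_0$ if, against every adversary, with probability at least $2/3$ all its estimates are within a factor $1\pm\epsilon$ of the current $F_0$.

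An algorithm uses *space* $S$ if between items it is in one of at most $2^S$ states. The estimate is a function of the state. The initial state and the transitions may be random. We single out two properties.

- An algorithm is *seeded* if only its initial state is random. For example, it may pick hash functions at the start, store them, and then run deterministically.
- An algorithm is *duplicate-insensitive* if, with probability 1, an item that has occurred before leaves the estimate unchanged.

Bar-Yossef, Jayram, Kumar, Sivakumar, and Trevisan [BJKST02] asked whether the space for approximating $F_0$ can be the sum of $\mathrm{poly}(1/\epsilon)$ and $\log m$ rather than their product. For streams fixed in advance they obtained $\tilde O(1/\epsilon^2+\log m)$. Here and below, a tilde hides factors polynomial in $\log(1/\epsilon)$ and $\log\log m$. All three of their algorithms are seeded and duplicate-insensitive. Kane, Nelson, and Woodruff [KNW10] removed the hidden factors, matching the lower bounds of [AMS99, Woo04]. Błasiok [Bla18] showed that accuracy at all times on a fixed stream takes $\Theta(1/\epsilon^2\cdot\log\log m+\log m)$ bits.

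In the applications that motivate [BJKST02], routers and query optimizers, the estimates can influence later input. Ben-Eliezer *et al.* [BJWY20] gave algorithms for such adaptive streams. They use $O(\log m)$ bits for constant $\epsilon$, and they recover the additive bound given a random oracle, or using cryptography against bounded adversaries. Without such assumptions, Woodruff and Zhou [WZ21] obtained $\tilde O(1/\epsilon^2+1/\epsilon\cdot\log m)$. These unconditional bounds rely on restarting sketches with fresh coins.

On the negative side, adaptivity is known to cost space for some other problems [KMNS21, Sto23, CS24]. Cardinality sketches have also been attacked by sketching many different sets under one seed [AC24, CNSSS24], which a single growing stream does not allow. This leaves the question of whether better hash functions or estimators could protect algorithms like those of [BJKST02] at no cost in space.

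**Results.** They cannot: each of the two properties, on its own, forces a product of $1/\epsilon$ and $\log m$. In the table, $m\le n\le\mathrm{poly}(m)$ and $\lambda=\log(1/\epsilon)+\log\log m$.

| Algorithms | Lower bound | Range of the lower bound | Upper bound (Thm. 3) |
|---|---|---|---|
| Duplicate-insensitive | $\Omega(1/\epsilon\cdot\log^2m)$, Thm. 1 | $m^{-1/5}\le\epsilon\le\frac12$ | $O(\lambda/\epsilon^2+1/\epsilon\cdot\log^2m)$ |
| Seeded | $\Omega(1/\epsilon\cdot\log m\cdot\log(\epsilon\log m))$, Thm. 2 | $\frac{(\log\log m)^4}{\log m}\le\epsilon\le\frac1{100}$ | $O(\lambda/\epsilon^2+\lambda/\epsilon\cdot\log m)$ |

Both rows are tight up to constants for $(\log m)^{-0.9}\le\epsilon\le1/100$. Together with the $\Omega(1/\epsilon^2)$ bound of [Woo04], which holds for $\epsilon=\Omega(m^{-1/2})$, they are tight up to factors polynomial in $\lambda$ for all $m^{-1/5}\le\epsilon\le1/100$.

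For a small constant $\epsilon$ there are thus three different answers: $\Theta(\log m)$ for unrestricted algorithms [AMS99, BJWY20], $\Theta(\log m\log\log m)$ for seeded ones, and $\Theta(\log^2m)$ for duplicate-insensitive ones. Theorem 2 is the main result. Since coins can be tossed early and stored, it also bounds from below the space plus the worst-case number of coin tosses of *any* algorithm that $\epsilon$-tracks $F_0$.

The closest earlier technique is that of Stoeckl [Sto23] and Chakrabarti and Stoeckl [CS24]. They observe that a seeded algorithm either keeps revealing its seed or becomes pseudodeterministic, and the outer loop of our proof of Theorem 2 follows this idea. A recent preprint [Pse26] states a linear space lower bound for pseudodeterministic approximation of $F_0$; we do not use it. That route extracts a constant number of bits each time $F_0$ grows by a factor $1+\Theta(\epsilon)$, so for constant $\epsilon$ it gives only $\Omega(\log m)$. We extract $\Omega(\log\log m)$ bits each time, and Theorem 3 shows that no more can be extracted on average.

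Our upper bounds serve to show tightness. They use a hard-wired table, and we claim no bound on their running time. For seeded algorithms on streams of unbounded length and constant $\epsilon$, we leave open where the space lies between $\log m\log\log m$ and $\log^2m$.

Throughout, $\log$ is to base 2 and $m$ is sufficiently large.

## 2 The first lower bound

A duplicate-insensitive algorithm may change its estimate only on an item that it knows to be new. After a long random prefix, a small memory can vouch for only a small fraction of the domain. Each change therefore says a great deal about the memory. We exploit this with the halving strategy of online learning [Lit88]. Naor and Yogev [NY15] attack Bloom filters in a similar spirit.

**Theorem 1.** *Let $m^{-1/5}\le\epsilon\le1/2$ and $n\ge m$. Every duplicate-insensitive algorithm that $\epsilon$-tracks $F_0$ uses $\Omega(1/\epsilon\cdot\log^2m)$ bits, even if it tosses fresh coins at every step.*

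*Proof.* We may assume that the space is $S\le m^{1/4}$. Let $N=\lceil\sqrt m\rceil$ and $\alpha=(S+2)/N\le2m^{-1/4}$. The adversary begins with a uniformly random $N$-element set $A\subseteq[m]$, listed in increasing order. Let $\sigma^*$ be the resulting state.

For a state $\sigma$, let $L(\sigma)$ consist of the items that belong to no $N$-element set leading to $\sigma$ with positive probability. With probability 1, every later change of the estimate occurs on an item of $L(\sigma^*)$. Indeed, suppose that from $\sigma$ some word $w$ can change the estimate on its last item $a\notin L(\sigma)$. Some set $A'\ni a$ can lead to $\sigma$. On the stream $A'w$, a repeated item then changes the estimate with positive probability, a contradiction.

Let $V_0=\{\sigma:|L(\sigma)|\le\alpha m\}$. For $\sigma\notin V_0$,
$$\Pr[\sigma^*=\sigma]\le\Pr[A\cap L(\sigma)=\emptyset]\le(1-\alpha)^N\le e^{-S-2}.$$
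Hence $\sigma^*\in V_0$ with probability at least $1-e^{-2}$.

The adversary now keeps a set $V$ of states, initially $V_0$. While $F_0<m/2$, it sends an unseen item $a$ that lies in $L(\sigma)$ for at most $2\alpha|V|$ states $\sigma\in V$. Such an item exists by averaging. If the estimate changes, it deletes from $V$ every $\sigma$ with $a\notin L(\sigma)$. The state $\sigma^*$ is never deleted. So when $\sigma^*\in V_0$, the number $C$ of changes satisfies $(2\alpha)^C2^S\ge1$, which gives $C\le5S/\log m$.

With positive probability, $\sigma^*\in V_0$ and all estimates are accurate. In that case, if a stretch of constant estimate starts at $F_0=f\ge N$, the next one starts at $F_0\le\frac{1+\epsilon}{1-\epsilon}f+1\le(1+5\epsilon)f$. Thus $(1+5\epsilon)^{C+1}\ge m/(2N)$. It follows that $C=\Omega(1/\epsilon\cdot\log m)$, and so $S=\Omega(1/\epsilon\cdot\log^2m)$. ∎

If $S=O(\log m)$, then $C=O(1)$, and the estimate stands still while $F_0$ grows by a factor $m^{\Omega(1)}$. This applies to all three algorithms of [BJKST02] with constant accuracy and confidence.

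## 3 The second lower bound

A seeded algorithm can evade the previous attack by postponing each change to a moment that says little about the seed. It can even draw randomness from the stream itself, so a typical random stream will not expose it. Our adversary therefore uses streams from events of very small probability. The main tool is an inequality that keeps track of such events as the rate of new items is raised.

**Theorem 2.** *Let $(\log\log m)^4/\log m\le\epsilon\le1/100$ and $n\ge m$. Every seeded algorithm that $\epsilon$-tracks $F_0$ uses $\Omega(1/\epsilon\cdot\log m\cdot\log(\epsilon\log m))$ bits.*

*Proof.* We start with the inequality. For $f,g:\{-1,1\}^d\to[0,1]$, let
$$P_\rho(f,g)=4^{-d}\sum_{x,y}f(x)g(y)\prod_i(1+\rho x_iy_i).$$
This is the expectation of $f(x)g(y)$ for $\rho$-correlated uniform strings.

The next lemma says that the first-order effects of correlations $\rho$ and $-\rho$ cancel. Chakrabarti and Regev [CR12] use such a cancellation, for the sum of the two terms in Gaussian space; see also [NT24] for even functions. The proof below is a discrete form of the entropy and coupling method of [Leh13].

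**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, for all $d,f,g$ as above and $0\le\rho\le1/8$,*
$$P_\rho(f,g)\,P_{-\rho}(f,g)\ge P_0(f,g)^{2+C_0\rho^2}.$$

*Proof.* Assume that $P_0=\mathrm Ef\cdot\mathrm Eg>0$. Let $\mu,\nu$ be the distributions proportional to $f,g$. Put $u_i=\mathrm E_\mu[x_i\mid x_{<i}]$ and $v_i=\mathrm E_\nu[y_i\mid y_{<i}]$. The relative entropy of $\mu$ with respect to the uniform distribution is at most $\ln(1/\mathrm Ef)$, and likewise for $\nu$. By the chain rule and Pinsker's inequality,
$$\Gamma:=\sum_i\left(\mathrm E_\mu u_i^2+\mathrm E_\nu v_i^2\right)\le2\ln(1/P_0).\tag{1}$$

For $|\rho|\le1/8$, define
$$\pi_\rho(x,y)=\mu(x)\nu(y)\prod_i\bigl(1+\rho(x_i-u_i)(y_i-v_i)\bigr).$$
This is a probability distribution, generated one pair at a time. Given all earlier pairs, $x_i$ and $y_i$ have means $u_i$ and $v_i$ and covariance $\rho(1-u_i^2)(1-v_i^2)$. In particular, the marginals of $\pi_\rho$ are $\mu$ and $\nu$.

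Any functions $\phi(x)$ and $\psi(y)$ have expansions
$$\phi=\mathrm E_\mu\phi+\sum_i\phi_i(x_{<i})(x_i-u_i),\qquad\psi=\mathrm E_\nu\psi+\sum_i\psi_i(y_{<i})(y_i-v_i).$$
Under $\pi_\rho$ the terms are martingale differences for the sequence of pairs, so terms with different indices are orthogonal. Therefore
$$|\mathrm{Cov}_{\pi_\rho}(\phi,\psi)|=\Bigl|\rho\sum_i\mathrm E\bigl[\phi_i\psi_i(1-u_i^2)(1-v_i^2)\bigr]\Bigr|\le\frac{|\rho|}2\bigl(\mathrm{Var}_\mu\phi+\mathrm{Var}_\nu\psi\bigr).\tag{2}$$

Write $P_\rho$ as an expectation under $\pi_\rho$ and apply Jensen's inequality. This gives
$$\ln P_\rho\ge\ln P_0-\sum_i\mathrm E_{\pi_\rho}G(u_i,v_i,\rho),\tag{3}$$
where
$$G(u,v,\rho)=\sum_{s,t=\pm1}\frac{(1+su)(1+tv)}4\bigl(1+\rho(s-u)(t-v)\bigr)\ln\frac{1+\rho(s-u)(t-v)}{1+\rho st}.$$

The function $G$ is smooth on a neighborhood of $[-1,1]^2\times[-1/8,1/8]$. It satisfies $G(0,0,\rho)=0$ and $G(-u,-v,\rho)=G(u,v,\rho)$. Hence $\partial_\rho^2G$ and its gradient in $(u,v)$ both vanish at $u=v=0$. By compactness, $|\partial_\rho^2G|\le2C(u^2+v^2)$ for an absolute constant $C$. Also $G(u,v,0)=0$ and $\partial_\rho G(u,v,0)=-uv$. Taylor's theorem now gives
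$$G(u,v,\rho)\le-\rho uv+C\rho^2(u^2+v^2).$$

Add (3) for $\rho$ and for $-\rho$, and apply (2) with $\phi=u_i$ and $\psi=v_i$:
$$\ln(P_\rho P_{-\rho})\ge2\ln P_0+\rho\sum_i\bigl(\mathrm E_{\pi_\rho}u_iv_i-\mathrm E_{\pi_{-\rho}}u_iv_i\bigr)-2C\rho^2\Gamma\ge2\ln P_0-(2C+1)\rho^2\Gamma.$$
By (1), the lemma holds with $C_0=4C+2$. ∎

We apply this to random subsets $x,y$ of a finite set $U$. The set $x$ is uniform. For $0\le t\le1/2$, we say that $y$ has *rate* $t$ if, independently given $x$, it contains each item outside $x$ with probability $t$ and each item of $x$ with probability $1/2-t$. Write $\mathrm E_t$ for the resulting expectation.

**Lemma 2.** *Let $\Phi(x,y)=\sum_{s=1}^Jf_s(x)g_s(y)$, where $\Phi$ and all $f_s,g_s$ take values in $[0,1]$. Let $0\le t\le1/4$, $0\le\rho\le1/8$ and $\eta=C_0\rho^2$. Then*
$$\mathrm E_{(1+\rho)t}\Phi\ge(\mathrm E_t\Phi)^{2+\eta}J^{-\eta}.$$

*Proof.* The membership bits of an item in $(x,y)$ equal $00,01,10,11$ with probabilities $\frac12-\frac t2,\ \frac t2,\ \frac14+\frac t2,\ \frac14-\frac t2$. We generate them in two steps. First, fix the pair to $00$, $10$ or $11$ with probabilities $\frac12-t$, $\frac14$ and $\frac14-t$, and leave it free with the remaining probability $2t$. Let $\omega$ be the outcome of this step for all items. Second, fill each free pair with independent uniform bits.

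If the free pairs are instead given correlation $\mp\rho$, the result has rate $(1\pm\rho)t$. Apply Cauchy–Schwarz, then Lemma 1 to the free items, and then convexity:
$$\sqrt{\mathrm E_{(1+\rho)t}\Phi\cdot\mathrm E_{(1-\rho)t}\Phi}\ \ge\ \sum_s\mathrm E_\omega\Bigl[\mathrm E_t[f_sg_s\mid\omega]^{1+\eta/2}\Bigr]\ \ge\ J\,(\mathrm E_t\Phi/J)^{1+\eta/2}.$$
Square this and use $\mathrm E_{(1-\rho)t}\Phi\le1$. ∎

Now fix a seeded algorithm with space $S$ that $\epsilon$-tracks $F_0$. Let $Q=\epsilon\log m$. We may assume $S\le\log^2m\cdot(\log Q)/Q$, since otherwise we are done. Set
$$r=\lfloor Q^{1/20}\rfloor,\qquad\eta=\frac1{1000r^2(S+1)},\qquad\rho=\sqrt{\eta/C_0},\qquad M=\Bigl\lceil\frac{4r\log\log m}\rho\Bigr\rceil.$$
Then $\rho\le1/8$. Since $\log\log m\le Q^{1/4}$, we have $r\to\infty$ and
$$Mr=O\bigl(r^3\sqrt{S+1}\,\log\log m\bigr)=O\bigl(Q^{-1/10}\sqrt{\log Q}\cdot\log m\bigr)=o(\log m).$$
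Define rates $t_i=(1+\rho)^{i-M}/4$ for $0\le i\le M$, and lengths $T_j=(M+1)^{r-j}$ for $0\le j\le r$. We have $M+1\le\log m$ and $t_0\le e^{-\rho M/2}\le e^{-2r\log\log m}$. Therefore
$$T_0\le8^{Mr}=m^{o(1)},\qquad t_0T_0\le1/100.\tag{4}$$

Consider a moment at which $N\ge\sqrt m$ distinct items have been read. Let $U$ be a set of $b=\lceil50\epsilon N\rceil\ge m^{1/3}$ unseen items. A state $\sigma$ *errs* on a word $w$ over $U$ if some estimate announced while reading $w$ from $\sigma$ is not within a factor $1\pm\epsilon$ of the true count. Here the true count is $N$ plus the number of distinct items of $w$ read so far.

**Lemma 3.** *For every distribution $\mu$ on states, there is a word $w$ over $U$ of length at most $(T_0+1)b$ such that one of the following holds for $\sigma\sim\mu$:*

*(a) $\sigma$ errs on $w$ with probability at least $2/5$;*

*(b) the sequence of estimates announced on $w$ has entropy at least $(\log r)/15$.*

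*Proof.* Suppose that no such word satisfies (a). Say that $\sigma$ *fires* on $w$ if one of its estimates exceeds $(1+\epsilon)(N+0.54b)$, and let $p(w)=\Pr_{\sigma\sim\mu}[\sigma\text{ fires on }w]$. Extending $w$ cannot decrease $p(w)$. Since $b\ge50\epsilon N$ and $\epsilon\le1/100$, we have $(1+\epsilon)(N+0.54b)<(1-\epsilon)(N+0.6b)$. So for words of the allowed length,
$$\begin{aligned}p(w)&<2/5&&\text{if $w$ has at most $0.54b$ distinct items},\\p(w)&>3/5&&\text{if $w$ has at least $0.6b$ distinct items}.\end{aligned}\tag{5}$$
Let $\theta_j=2/5+j/(5r)$. We will find one word along which $p$ visits every interval $(\theta_{j-1},\theta_j]$, $1\le j\le r$.

A *schedule* assigns one of the rates $t_0,\ldots,t_M$ to each of $T_0$ positions. It defines a random word $xy_1\cdots y_{T_0}$. Here $x\subseteq U$ is uniform, and the sets $y_\ell$ are independent given $x$ and have the assigned rates. Each set is listed in increasing order. Let $p_\ell=p(xy_1\cdots y_\ell)$. This is a random variable that depends only on the word, the state having been averaged out.

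We prove the following by induction on $j=0,\ldots,r$.

> There are positions $0=\ell_0<\cdots<\ell_j\le T_0-T_j$ and a schedule with rate $t_0$ at all positions after $\ell_j$ such that
> $$\Pr\bigl[E_j\text{ and }p_{\ell_j+T_j}\le\theta_j\bigr]\ge\exp(-8^{jM}),\tag{6}$$
> where $E_j$ is the event that $\theta_{s-1}<p_{\ell_s}\le\theta_s$ for all $1\le s\le j$.

*The base case.* Use rate $t_0$ everywhere. With probability $1-o(1)$ we have $|x|\le0.52b$. By (4), the expected number of distinct items of the word outside $x$ is at most $b/200$. So this number is at most $0.02b$ with probability at least $3/4$. Now (5) gives $\Pr[p_{T_0}\le\theta_0]\ge1/2$, which implies (6).

*Choosing the next rate.* Assume the statement for some $j<r$. Change the rate at position $\ell_j+1$ to $t_i$, and write $\Pr_i$ for the resulting probability. Put $\kappa_i=8^{jM+i}$. For $0\le h\le M$, put $\ell(h)=\ell_j+1+hT_{j+1}$, which is at most $\ell_j+T_j$. Let $i(h)$ be the largest $i\le M$ such that
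$$\Pr\nolimits_i\bigl[E_j\text{ and }p_{\ell(h)}\le\theta_j\bigr]\ge e^{-\kappa_i}.\tag{7}$$

By (6), $i=0$ satisfies (7). On the other hand, $i=M$ does not. At rate $t_M=1/4$, the size of $x\cup y_{\ell_j+1}$ is binomial with mean $5b/8$. So by (5) and Hoeffding's inequality, the left side of (7) is at most $e^{-b/800}$. This is less than $e^{-\kappa_M}$ by (4).

Thus $i(0),\ldots,i(M)$ is a sequence of $M+1$ numbers in $\{0,\ldots,M-1\}$. It is nonincreasing, because the event in (7) shrinks as $h$ grows. Fix $h<M$ with $i(h)=i(h+1)=i$, and let $\kappa=\kappa_i$. By the maximality of $i(h)$,
$$\Pr\nolimits_{i+1}\bigl[E_j\text{ and }p_{\ell(h)}\le\theta_j\bigr]<e^{-8\kappa}.\tag{8}$$
We claim that
$$\Pr\nolimits_{i+1}\bigl[E_j\text{ and }p_{\ell(h+1)}\le\theta_{j+1}\bigr]\ge2e^{-8\kappa}.\tag{9}$$
Given (8) and (9), with probability at least $e^{-8\kappa}\ge\exp(-8^{(j+1)M})$ we have both $E_j$ and
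$$\theta_j<p_{\ell(h)}\le p_{\ell(h+1)}\le\theta_{j+1}.$$
This is the statement for $j+1$, with $\ell_{j+1}=\ell(h)$ and rate $t_{i+1}$ at position $\ell_j+1$.

*Proof of (9).* Draw $K=500r^2\kappa$ states from $\mu$, independently of each other and of the word. Let $\hat p$ be the fraction of them that fire on $xy_1\cdots y_{\ell(h+1)}$. For every fixed word, Hoeffding's inequality shows that $\hat p-p_{\ell(h+1)}$ exceeds $1/(10r)$ with probability at most $e^{-10\kappa}$. The same holds for $p_{\ell(h+1)}-\hat p$. Let $\hat E$ be the event that $E_j$ holds and $\hat p\le\theta_j+1/(10r)$. By (7) for $h+1$,
$$\Pr\nolimits_i[\hat E]\ge e^{-\kappa}(1-e^{-10\kappa})\ge e^{-2\kappa}.$$

Fix the $K$ sampled states, and write $y=y_{\ell_j+1}$. A *configuration* records, for each of the $K$ runs, its current state and whether it has fired. For a pair $s=(c,c')$ of configurations, let $g_s(y)$ be 1 if reading $y$ takes $c$ to $c'$, and 0 otherwise. Let $f_s(x)$ be the probability, given $x$, that all of the following hold:

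- $E_j$ occurs;
- the word $xy_1\cdots y_{\ell_j}$ leads to $c$;
- reading $y_{\ell_j+2}\cdots y_{\ell(h+1)}$ from $c'$ leaves at most a $\theta_j+1/(10r)$ fraction of the runs fired.

None of these conditions involves $y$, and $y$ is independent of the other sets given $x$. Hence $\Pr[\hat E\mid x,y]=\sum_sf_s(x)g_s(y)$, and the functions $f_s,g_s$ do not depend on the rate of $y$. The number of terms is $J\le2^{2K(S+1)}=2^{\kappa/\eta}$.

Apply Lemma 2, use $2+\eta\le3$, and average over the sampled states with Jensen's inequality. We obtain
$$\Pr\nolimits_{i+1}[\hat E]\ge2^{-\kappa}\Pr\nolimits_i[\hat E]^3\ge e^{-7\kappa}.$$
Since $\theta_{j+1}=\theta_j+2/(10r)$, the probability that $\hat E$ holds while $p_{\ell(h+1)}>\theta_{j+1}$ is at most $e^{-10\kappa}$. For $\kappa\ge1$ we have $e^{-7\kappa}-e^{-10\kappa}\ge2e^{-8\kappa}$. This proves (9) and completes the induction.

*Extracting the word.* The event $E_r$ has positive probability. So some word $w$ has prefixes $w_1,\ldots,w_r$ with $p(w_j)\in(\theta_{j-1},\theta_j]$. For each odd $j\le r-2$, consider the event that $\sigma$ fires on $w_{j+2}$ but not on $w_j$. There are at least $r/3$ such events. They are disjoint, they are determined by the estimates, and each has probability between $1/(5r)$ and $1/r$. The entropy of the estimates is therefore at least $\frac r3\cdot\frac1{5r}\cdot\log r$, which is (b). ∎

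We can now describe the adversary, which is deterministic. It first sends $\lceil\sqrt m\rceil$ distinct items and then works in rounds. In each round, $N$ is the current $F_0$, the set $U$ consists of the $\lceil50\epsilon N\rceil$ smallest unseen items, and $\mu$ is the distribution of the current state given the estimates so far. The adversary sends the word of Lemma 3. If (a) holds, it stops. Otherwise it sends all of $U$ and starts the next round.

We allow as many rounds as keep $F_0\le m^{3/4}$. This is a fixed number $W=\Omega(1/\epsilon\cdot\log m)$. By (4), the stream has length at most $(T_0+2)m^{3/4}\le m$.

Given that the adversary stops in case (a), the algorithm fails with probability at least $2/5$. Such a stop therefore has probability at most $(1/3)/(2/5)=5/6$. So each round is reached, and played in case (b), with probability at least $1/6$. By the chain rule, the whole sequence of estimates has entropy at least $W(\log r)/90$.

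The algorithm is seeded, so this sequence is a function of the initial state, whose entropy is at most $S$. Hence
$$S\ge W(\log r)/90=\Omega(1/\epsilon\cdot\log m\cdot\log Q).\qquad∎$$

## 4 The matching algorithms

Both algorithms start from a sketch with a fully random hash function, which an adaptive adversary cannot exploit [BJWY20]. The sketch is that of Durand and Flajolet [DF03], with offsets as in [PW21]. We limit the number of sequences of estimates that an adversary can see, as in the computation paths method of [BJWY20]. We then shorten the seed by Newman's sampling argument [New91], so that the logarithm of this number is paid only additively. The new ingredient is a rule that postpones each change to a time with many trailing zeros.

**Theorem 3.** *Let $0<\epsilon\le1/2$, $n\ge m$, and $\lambda=\log(1/\epsilon)+\log\log n$. The following non-uniform algorithms exist.*

1. *A seeded algorithm that $\epsilon$-tracks $F_0$ on streams of length at most $n$ using $O(\lambda/\epsilon^2+\lambda/\epsilon\cdot\log n)$ bits.*
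2. *A seeded and duplicate-insensitive algorithm that $\epsilon$-tracks $F_0$ on streams of any length using $O(\lambda/\epsilon^2+1/\epsilon\cdot\log^2m)$ bits, where $\lambda$ is taken with $n=m$.*

*Proof.* We may assume $\epsilon\ge1/m$, since otherwise a bit vector suffices. It is enough to consider deterministic adversaries. Let $k=\lceil c(\lambda/\epsilon^2+(\log n)/\epsilon)\rceil$ for a large constant $c$, and let $T=\lceil\epsilon k/16\rceil\ge\log n$.

For now, let $h$ assign to each $a\in[m]$ independent exponential variables $h_0(a),\ldots,h_{k-1}(a)$ of mean 1. With $B$ the set of items read, the algorithm maintains
$$Z_j=\Bigl\lfloor\frac jk-\log\min_{a\in B}h_j(a)\Bigr\rfloor,\qquad Z=\sum_{j=0}^{k-1}Z_j.$$
It also keeps an integer $Y$, which is set to $Z$ at time 1. At time $t>1$, after processing the item, it performs the *update* $Y\leftarrow Z$ if
$$Z-Y+\mathrm{trail}(t)\ge2T.\tag{10}$$
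Here $\mathrm{trail}(t)$ counts the trailing zeros of $t$ in binary. The estimate is $2^{Y/k-\beta}$, where $\beta=\mathrm E[-\log h_0(a)]$.

A *piece* is a maximal time interval on which $\lfloor\log_{1+1/k}F_0\rfloor$ is constant. There are $O(k\log m)=2^{O(\lambda)}$ possible values of this quantity. Call a run *good* if the following hold, for a suitable constant $c'$ and integer $D=O(\lambda)$:

- (G1) $|Z/k-\beta-\log F_0|\le\epsilon/4$ at all times;
- (G2) $\sum_j|Z_j-\log F_0|\le c'k$ at all times;
- (G3) the values of $Z$ at any two times in one piece differ by at most $D$.

*Most runs are good.* The algorithm evaluates $h$ only on items that it has read. So against any adversary, the hash vectors of the distinct items, in order of first appearance, are an initial segment of an i.i.d. sequence. After $f$ terms of that sequence,
$$Z_j=\lfloor\log f+\xi_j+j/k\rfloor,$$
where the $\xi_j$ are independent copies of $-\log h_0(a)$ and have exponentially decaying tails.

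The identity $\sum_j\lfloor z+j/k\rfloor=\lfloor kz\rfloor$ gives $|\mathrm EZ-k(\log f+\beta)|\le1$. By Bernstein's inequality, $|Z-\mathrm EZ|\le\epsilon k/8$ and $\sum_j|\xi_j|=O(k)$, except with probability $O(e^{-\Omega(\epsilon^2k)})$. Take a union bound over the least and greatest $f$ possible in each piece. For large $c$, the total failure probability is at most $1/20$. Since each $Z_j$ is monotone in $f$, (G1) and (G2) follow.

Within a piece, $F_0$ grows by a factor of at most $1+1/k$. For $Z_j$ to rise by at least $i\ge1$, the minimum over the added items must be below $2^{1-i}$ times the earlier minimum. This has probability at most $2^{1-i}/k$. So the total rise $\Delta$ of $Z$ satisfies $\mathrm E[(3/2)^\Delta]\le(1+6/k)^k\le e^6$. Markov's inequality and a union bound give (G3) except with probability $1/20$. Thus a run is good with probability at least $9/10$.

After every step we have $0\le Z-Y<2T$. In a good run, the logarithm of the estimate is therefore off by at most $\epsilon/4+2T/k\le\epsilon/2$, so all estimates are accurate.

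*There are few good runs.* Since $\mathrm{trail}(t)\le T$, each update raises $Y$ by at least $T$. By (G1), a good run has $O(1/\epsilon\cdot\log m)$ updates, and $Y$ lies in a fixed set of $O(k\log m)$ integers.

Fix an adversary and the updates so far, the last at time $t'$ with value $Y'$. Up to the next update, the stream agrees with the one that the adversary would send if the estimate never changed again. So its pieces are determined.

Suppose that the next update of a good run occurs at time $t$ with value $Y$. Let $t''$ be the first time after $t'$ in the piece of $t$, and let $z=\max\{0,\,2T-(Y-Y')\}$. By (10), $2^z$ divides $t$. At every time $s\in[t'',t)$ we have $Z\ge Y-D$ by (G3), and (10) fails. Hence $\mathrm{trail}(s)<z+D$ for all such $s$, which forces $t-t''<2^{z+D}$.

Given the piece and $Y$, this leaves at most $2^D$ choices for $t$. Each update thus has $2^{O(\lambda)}$ possibilities. So the good runs against a fixed adversary show at most $2^\Lambda$ sequences of estimates, where $\Lambda=O(\lambda/\epsilon\cdot\log m)$.

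*Shortening the seed.* For an adversary, let $\Sigma$ be the set of pairs (stream, sequence of estimates) that occur in its good runs. Then $|\Sigma|\le2^\Lambda$. A function $h$ gives a good run against this adversary exactly when, for some pair in $\Sigma$, its run on that stream is good and produces those estimates. So the set of such $h$ is determined by $\Sigma$.

There are $2^{\mathrm{poly}(n)}$ possible pairs. Hence all adversaries together give at most $\exp(2^\Lambda\,\mathrm{poly}(n))$ such sets, each of probability at least $9/10$. Draw a table of $2^{\Lambda+O(\log n)}$ independent functions $h$. By Hoeffding's inequality and a union bound, some table has at least $2/3$ of its entries in every one of these sets. Hard-wire this table; only the integers $\lfloor j/k-\log h_j(a)\rfloor$ are needed. The seed is a uniformly random index into it.

The state consists of the following.

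1. The seed: $\Lambda+O(\log n)$ bits.
2. The integer $\lfloor Z/k\rfloor$ and the differences $Z_j-\lfloor Z/k\rfloor$ in signed unary: $O(k)$ bits in a good run, by (G1) and (G2).
3. The time and $Y$: $O(\log n)$ bits in a good run.

If these bounds would be exceeded, the algorithm keeps its last estimate forever. This never happens in a good run, and part 1 follows.

For part 2, take $n=m$, and remove the time counter and the term $\mathrm{trail}(t)$ from (10). A repeated item now leaves the whole state unchanged. We may therefore assume that the adversary never repeats an item, so that the stream has length at most $m$. Each update then has at most $m\cdot O(k\log m)=\mathrm{poly}(m)$ possibilities. This gives $\Lambda=O(1/\epsilon\cdot\log^2m)$, and the rest of the proof is unchanged. ∎
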